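# Bridging and Smoothing: The Price of Randomness in Chaining Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaining conditional mutual information bounds the generalization gap of a deterministic learner by a rate-distortion sum in which every scale is optimized separately. This paper asks what the same rate-distortion curve says about a learner that uses $h$ nats of randomness. The original bound can then fail by an arbitrarily large factor, even when the quantizers are ordinary rounding maps. We determine the worst-case gap up to universal constants, for every curve with rates of at least two nats and every $h$, both for bounded losses and for the zero-one loss. In particular, the bound is restored by replacing each rate $R$ with the logarithmic mean of $R$ and $R+h$, and for the zero-one loss the geometric mean suffices. With unrestricted randomness, a rate-distortion sum $B$ guarantees a gap of order $B^{1/2}$ for bounded losses and $B^{2/3}$ for the zero-one loss, and nothing better.

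## 1 Introduction

The generalization gap of a learning algorithm is controlled by the information its output carries about the training set [12, 17]. This principle was sharpened by conditioning on a super sample [15] and by chaining over nested quantizations of the output [1]. Hafez-Kolahi et al. [6] combined the two ideas in Chaining Conditional Mutual Information (CCMI). They also dropped the nesting requirement, so that the best quantizer can be chosen separately at each scale. If $R_k$ is the information retained at resolution $2^{-k}$, their bound on the expected gap is a constant times

$$B=\frac1{\sqrt n}\sum_{k\ge0}2^{-k}\sqrt{R_k}.\tag{1}$$

Their proof assumes a deterministic learner. Yet injecting noise is a standard way to make information small. It is therefore natural to ask whether determinism is needed and, if so, what a given amount of randomness costs.

We answer both questions. Determinism cannot simply be dropped (Theorem 2). For learners with $H(W|S)\le h$, we find the worst-case gap as a function of the whole sequence $(R_k)$ (Theorems 5 and 6). In terms of $B$ alone, and for $h\le n$, it has order

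$$B+B^{1/2}\left(\frac{h/n}{\log(e+h/(nB^2))}\right)^{1/4}\qquad\text{or}\qquad B+B^{2/3}\left(\frac hn\right)^{1/6},$$

for losses in $[0,1]$ and for the zero-one loss, respectively. The upper bounds come from two techniques, *bridging* and *smoothing*, which compare two quantizers without bounding the information they carry jointly. All proofs are given in the appendices.

Earlier chaining bounds for randomized learners use more than the separate rates. They require nested or Markov quantizers [1, 3, 19], or they charge the joint information of neighboring levels [1, 2]. Liu's sharp bounds [9, 10] use the rate-distortion function of the law of the output, which counts the learner's own noise, capped by the total information. The lossy compression bounds of [13, 14] use a single scale. Combining a single-scale bound with the two-level bound of [1] gives $B+B^{1/2}(h/n)^{1/4}$ for deterministic quantizers. Our bounds improve this logarithmically for bounded losses and polynomially for the zero-one loss, and they cannot be improved further. To our knowledge, neither the failure of (1) nor its dependence on $h$ has been studied before.

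## 2 Notation and Preliminaries

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $I^z$ for mutual information given $Z=z$.

The super sample $Z=(S^{(1)},S^{(2)})$ consists of $2n$ independent draws from $\mu$. Independently, $U$ is uniform on $\{-1,1\}^n$. The training set has $S_j=S_j^{(2)}$ if $U_j=1$ and $S_j=S_j^{(1)}$ otherwise. The learner draws $W$ from $P_W^S$, and the loss $\ell$ takes values in $[0,1]$. Put

$$F(w)_j=\ell(w,S_j^{(1)})-\ell(w,S_j^{(2)}),\qquad F=F(W).$$

The expected difference between population and training loss is then

$$\mathrm{gen}=\frac1n\mathbb E\langle U,F\rangle.$$

As in [6], hypotheses are compared in the pseudometric

$$d(w,w')^2=\frac1n\sum_{i=1}^2\sum_{j=1}^n\big(\ell(w,S_j^{(i)})-\ell(w',S_j^{(i)})\big)^2.$$

Let $R=(R_k)_{k\ge0}$ be positive and nondecreasing. A learner has **profile** $R$ if, for each $k$, there is a random hypothesis $\tilde W_k$, coupled in any way with $(Z,U,W)$, such that

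$$\mathbb E\,d(W,\tilde W_k)^2\le4^{-k},\qquad I(\tilde W_k;U|Z)\le R_k.\tag{2}$$

This includes the quantizers of [6], which are deterministic and obey the distortion constraint almost surely. The learner uses **at most $h$ nats of randomness** if $H(W|S)\le h$, where $0\le h<\infty$.

## 3 Bridging and Smoothing

Our starting point is a standard form of the decoupling inequality of [17, 15].

**Lemma 1.** *If $G\in\mathbb R^n$ is a function of $(V,Z)$, then*

$$|\mathbb E\langle U,G\rangle|\le\sqrt{2\,\mathbb E|G|^2\,I(V;U|Z)}.$$

Chaining applies this lemma with $V=(\tilde W_{k-1},\tilde W_k)$. For a randomized learner, this pair can reveal far more than its two members do separately. The next theorem shows that the difficulty is real.

**Theorem 2.** *Let $n,c\ge1$ be integers and $K=2^c$. There are a learning problem on $\mathcal W=[-1,1]^n$ and a randomized learner with the following property. If $\tilde W_k$ rounds each coordinate of $W$ to the nearest multiple of $2^{-\max(k,c)}$, then*

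$$\mathrm{gen}\ge\frac1{16K},\qquad\frac1{\sqrt n}\sum_{k\ge0}2^{-k}\sqrt{I(\tilde W_k;S)}\le\frac5{K^2}.$$

*The second inequality also holds with $I^z(\tilde W_k;U)$, for every $z$. The gap process multiplied by $\sqrt n$ is subgaussian for the maximum norm, and this norm dominates $d$.*

Thus neither Theorem 6 nor inequality (26) of [6] extends to randomized learners. The mechanism is double rounding. Let $N$ be widely spread integer noise and $M$ a sign computed from the data. Rounding $N+(\frac12-\epsilon)M$ to an integer gives $N$, which reveals nothing. Rounding it to a multiple of $\frac12$ gives $N+M/2$, which reveals little. The two roundings together reveal $M$.

### 3.1 Bridging

Bridging compares each quantizer with a common estimate of $F$, computed from a noisy observation. Let $\xi$ be an independent standard Gaussian vector, and set

$$V_s=\sqrt s\,F+\xi,\qquad\kappa(s)=s\,\mathbb E\big|F-\mathbb E[F|V_s,Z]\big|^2.$$

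**Lemma 3.** *(Bridging) Let $H(W|S)\le h$ and $r,\Delta>0$. Suppose that $G_1,G_2$ satisfy $\mathbb E|G_i-F|^2\le\Delta$ and $I(G_i;U|Z)\le r$.*

*(a) For every $s\ge r/\Delta$,*

$$|\mathbb E\langle U,G_1\rangle-\mathbb E\langle U,G_2\rangle|\le2\sqrt{3\Delta}\,\big(\sqrt{s\Delta}+\sqrt{\kappa(s)}\big).$$

*(b) For every $s>0$,*

$$\int_0^s\kappa(t)\,\frac{dt}t\le2r+2h+s\Delta.$$

*Remark:* By (b), $\kappa$ cannot be large at many noise levels, and in (a) we may choose the level. Choosing a level with a small information increment is a familiar device; see, for example, [4]. Gaussian estimation also appears in a recent proof of the majorizing measure theorem [18].

### 3.2 Smoothing

For the zero-one loss, $d^2$ is an $\ell_1$ distance, and more can be gained. Smoothing splits $\langle U,v\rangle$ into two parts. The first is Lipschitz in $v$ and is controlled by distortion alone. The second fluctuates little in $U$ and is controlled by the information in one quantizer.

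Let $\pi$ be the law of $F$ given $Z$, and define the nonnegative, nondecreasing functions

$$\phi_v(s)=-\log\int e^{-s|w-v|_1}\,\pi(dw),\qquad\varphi(s)=\mathbb E\,\phi_F(s).$$

**Lemma 4.** *(Smoothing) Let $H(W|S)\le h$ and $r,\Delta>0$. Suppose that $G_1,G_2\in[-1,1]^n$ satisfy $\mathbb E|G_i-F|_1\le\Delta$ and $I(G_i;U|Z)\le r$.*

*(a) For every $s\ge r/\Delta$,*

$$|\mathbb E\langle U,G_1\rangle-\mathbb E\langle U,G_2\rangle|\lesssim\sqrt s\,\Delta+\sqrt{\frac rs\big(\varphi(3s)-\varphi(s)\big)}.$$

*(b) For every $s>0$, $\varphi(s)\le r+h+2s\Delta$.*

*Remark:* The split is a soft version of the classical Lipschitz envelope. Its remainder is a soft offset Rademacher maximum [8], which we control using Marton's transportation inequality [11].

## 4 The Price of Randomness

The index $q=1$ refers to losses in $[0,1]$, and $q=2$ to losses in $\{0,1\}$. For a set $A$ of scales, define

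$$T_1(A)=\Big(\sum_{k\in A}\frac{4^{-k}h}{\log(e+h/R_k)}\Big)^{1/2},\qquad T_2(A)=\Big(\sum_{k\in A}(16^{-k}hR_k)^{1/3}\Big)^{3/4}.$$

With the infimum taken over integers, put

$$\Gamma_q(R,h)=\inf_{0\le a\le b}\Big\{\sqrt{R_a}+\sum_{a<k\le b}2^{-k}\sqrt{R_k}+T_q\big((a,b]\big)+2^{-qb}\sqrt n\Big\}.\tag{3}$$

The chain starts at scale $a$ and stops at scale $b$. Only the term $T_q$ depends on the randomness.

**Theorem 5.** *Every learner with profile $R$ and at most $h$ nats of randomness satisfies*

$$|\mathrm{gen}|\lesssim\Gamma_1(R,h)/\sqrt n.$$

*If the loss takes values in $\{0,1\}$, the same holds with $\Gamma_2$.*

*Remark:* The proof uses only that $U$ is uniform given $Z$ and that $H(W|U,Z)\le h$. It can therefore be applied to each super sample separately and then averaged, as in CCMI.

**Theorem 6.** *Let $q\in\{1,2\}$ and $h\ge0$, and let $R$ be nondecreasing with $2\le R_0\le n$. There are a learning problem and a learner with profile $R$ and at most $h$ nats of randomness such that*

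$$\mathrm{gen}\gtrsim\Gamma_q(R,h)/\sqrt n.$$

*The quantizers are deterministic functions of $W$. For $q=2$, the problem is binary classification with the zero-one loss. For $q=1$, the stronger constraints $d(W,\tilde W_k)\le2^{-k}$ and $I^z(\tilde W_k;U)\le R_k$ hold for every super sample $z$.*

For bounded losses, the answer is therefore the same under the weak constraint (2) as under the uniform rate-distortion function $R_U$ of [6].

## 5 Consequences for the Rate-Distortion Bound

**Corollary 7.** *Consider learners with profile $R$ and at most $h$ nats of randomness.*

*(a) We have*

$$|\mathrm{gen}|\lesssim\frac1{\sqrt n}\sum_{k\ge0}2^{-k}\sqrt{\mathsf M(R_k,R_k+h)},$$

*where $\mathsf M(x,y)=(y-x)/\log(y/x)$ is the logarithmic mean and $\mathsf M(x,x)=x$. For the zero-one loss, one may take $\mathsf M(x,y)=\sqrt{xy}$.*

*(b) The worst-case gap has the orders listed in Table 1. In row 1, assume $2\le R_0\le n$. In rows 2 and 3, assume $32/n\le B^2\le1$. In row 4, assume $1\le\nu\le n/2$.*

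Table 1: Worst-case expected gap, up to universal constants. Here $\bar h=\min(h,n)$.

| | Profile | Randomness | Loss in $[0,1]$ | Zero-one loss |
|---|---|---|---|---|
| 1 | $R$ | unrestricted | $\inf_k\{\sqrt{R_k/n}+2^{-k}\}$ | $\inf_k\{\sqrt{R_k/n}+4^{-k}\}$ |
| 2 | sum (1) at most $B$ | $h$ | $B+B^{1/2}\min\big\{1,\frac{h/n}{\log(e+h/(nB^2))}\big\}^{1/4}$ | $B+B^{2/3}(\bar h/n)^{1/6}$ |
| 3 | sum (1) at most $B$ | unrestricted | $B^{1/2}$ | $B^{2/3}$ |
| 4 | $R_k=\nu(k+2)$ | $h$ | $\sqrt{\frac\nu n\log(e+\bar h/\nu)}$ | $\sqrt{\frac\nu n\log(e+\bar h/\nu)}$ |

Row 1 says that with unrestricted randomness, knowing the whole curve is no better than using its best single point. Row 2 says that a small bound $B$ remains valid up to a constant exactly when $h=O(nB^2)$.

Row 4 concerns the shape of curve that [6] obtains for classes of VC-dimension $\nu$. If only this curve is known, randomness gradually restores the logarithm that chaining removed. The VC bound of [6] itself is unaffected, because its proof controls the entropies of the quantizers as well as their information.

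## 6 Conclusion

Optimizing the scales of CCMI separately has a cost that depends on the learner's randomness, and (3) gives this cost up to constants. Our upper bounds use the geometry of the super sample metric. The sharp trade-off for subgaussian processes on arbitrary metric spaces remains open. For the zero-one loss, we have proved sharpness under mean-square distortion only.

## Broader Impact

This work is theoretical. It identifies a way in which generalization guarantees can become invalid when transferred to noisy algorithms, and it supplies the necessary correction.

## References

[1] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.

[2] Y. Chu, M. Raginsky. A unified framework for information-theoretic generalization bounds. NeurIPS, 2023.

[3] E. Clerico, A. Shidani, G. Deligiannidis, A. Doucet. Chained generalisation bounds. COLT, 2022.

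[4] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.

[5] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[6] H. Hafez-Kolahi, Z. Golgooni, S. Kasaei, M. Soleymani Baghshah. Conditioning and processing: Techniques to improve information-theoretic generalization bounds. NeurIPS, 2020.

[7] P. Huber. Fisher information and spline interpolation. Ann. Statist., 1974.

[8] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

[9] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

[10] J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.

[11] K. Marton. A measure concentration inequality for contracting Markov chains. Geom. Funct. Anal., 1996.

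[12] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[13] M. Sefidgaran, A. Gohari, G. Richard, U. Şimşekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. COLT, 2022.

[14] M. Sefidgaran, K. Nadjahi, A. Zaidi. Tighter CMI-based generalization bounds via stochastic projection and quantization. NeurIPS, 2025.

[15] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[16] R. van Handel. Probability in High Dimension. Lecture notes, Princeton University, 2016.

[17] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[18] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

[19] R. Zhou, C. Tian, T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. ISIT, 2022.

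# Appendices

Throughout, $P$ is the uniform law on $\{-1,1\}^n$. We use $\mathbb E_Pe^{\langle u,x\rangle}\le e^{|x|^2/2}$ and the Donsker–Varadhan inequality

$$\mathbb E_Qf\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^f.\tag{DV}$$

## A Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Apply (DV) to the law of $U$ given $(V,Z)$, with reference law $P$. After averaging,

$$\lambda\,\mathbb E\langle U,G\rangle\le I(V;U|Z)+\lambda^2\,\mathbb E|G|^2/2\qquad(\lambda\in\mathbb R).$$

Optimizing over $\lambda$ gives the claim. $\square$

All our examples use the following problem. An example is $(X,Y)$, with $X$ uniform on $[0,1]$ and $Y$ an independent uniform sign. A predictor $f:[0,1]\to[-1,1]$ has loss $(1-yf(x))/2$, which is the zero-one loss when $f$ is sign-valued. Hence

$$\mathrm{gen}=\frac1{2n}\mathbb E\sum_jY_jf(X_j).$$

We need three facts.

**Majorities.** For an interval $C$, let $\Sigma_C=\sum_jY_j\mathbb 1\{X_j\in C\}$, and let $M_C$ be its sign, with ties resolved to $1$. If $C$ has length $\lambda/n$, then $\mathbb E\Sigma_C^2=\lambda$ and $\mathbb E\Sigma_C^4\le\lambda+3\lambda^2$. Hölder's inequality gives

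$$\mathbb E|\Sigma_C|\ge\frac{\lambda}{\sqrt{1+3\lambda}}\ge\frac12\min(\lambda,\sqrt\lambda).$$

Consequently, if an interval of length $\rho$ is divided into $m$ equal cells,

$$\frac1n\sum_C\mathbb E|\Sigma_C|\ge\frac12\min\{\rho,\sqrt{\rho m/n}\}.\tag{A.1}$$

**Information.** Suppose that the coordinates of $O=(O_i)$ are independent given $S$. Suppose also that $O_i$ has law $P_{i,+}$ or $P_{i,-}$ according to a sign determined by $S$. Let $\bar P_i$ be the average of these two laws. Comparison with $\prod_i\bar P_i$ bounds both $I(O;S)$ and every $I^z(O;U)$ by

$$\sum_i\max_\pm\mathrm{KL}(P_{i,\pm}\|\bar P_i).$$

Each summand is at most $\log2$. Since $\mathrm{KL}\le\chi^2$, it is also at most

$$\frac12\sum_o\frac{(P_{i,+}(o)-P_{i,-}(o))^2}{P_{i,+}(o)+P_{i,-}(o)}\le\sum_o\Big(\sqrt{P_{i,+}(o)}-\sqrt{P_{i,-}(o)}\Big)^2.\tag{A.2}$$

**Noise.** Let $N$ have the law

$$\Pr\{N=i\}=\frac2{K+1}\sin^2\frac{\pi(i+1)}{K+1},\qquad i=0,\dots,K-1.\tag{A.3}$$

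This is a discrete version of the density of least Fisher information on an interval [7]. The square roots of these probabilities form a unit eigenvector of the path graph, with eigenvalue $2\cos\frac\pi{K+1}$. For the laws of $N\pm\frac12$, the right side of (A.2) therefore equals $2-2\cos\frac\pi{K+1}\le10/K^2$.

*Proof of Theorem 2.* Divide $[0,1]$ into $n$ equal cells and identify $w\in[-1,1]^n$ with a step function. Hoeffding's lemma gives the subgaussian claim, and $d(w,w')\le\|w-w'\|_\infty$. With independent $N_C$ of law (A.3), let

$$W_C=\frac1K\Big(N_C+\Big(\frac12-\frac1{4K}\Big)M_C\Big).$$

The noise is independent of the data, so (A.1) gives $\mathrm{gen}\ge1/(16K)$. There are three ranges of scales.

- For $k\le c$, rounding gives $N/K$, which carries no information.
- For $c<k\le2c$, rounding gives $(N+M/2)/K$. Indeed, this is a grid point within $2^{-2c-2}$ of $W$ in each coordinate. Its information is at most $10n/K^2$.
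- For $k>2c$, the information is at most $n\log2$.

The normalized sum is thus at most $(\sqrt{10}+1)/K^2\le5/K^2$. $\square$

## B Proof of Lemma 3

Let $G$ be either $G_i$. Given $G$, observing $V_s$ is equivalent to observing $\sqrt s(F-G)+\xi$. Comparison with the standard Gaussian law gives $I(V_s;U|G,Z)\le s\Delta/2$. Hence

$$I(G,V_s;U|Z)\le r+s\Delta/2.\tag{B.1}$$

(a) Put $\hat F=\mathbb E[F|V_s,Z]$. The vector $G-\hat F$ is a function of $(G,V_s,Z)$, and

$$(\mathbb E|G-\hat F|^2)^{1/2}\le\sqrt\Delta+\sqrt{\kappa(s)/s}.$$

Since $r\le s\Delta$, Lemma 1 and (B.1) give

$$|\mathbb E\langle U,G-\hat F\rangle|\le\sqrt{3s\Delta}\,\big(\sqrt\Delta+\sqrt{\kappa(s)/s}\big).$$

Apply this to $G_1$ and $G_2$. The common term $\mathbb E\langle U,\hat F\rangle$ cancels in the difference.

(b) The I-MMSE identity [5] states that, for a square-integrable vector $X$ independent of $\xi$,

$$\frac d{ds}I(X;\sqrt sX+\xi)=\frac12\mathbb E\big|X-\mathbb E[X|\sqrt sX+\xi]\big|^2.$$

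Applying it given $Z$,

$$\frac12\int_0^s\kappa(t)\frac{dt}t=I(F;V_s|Z)\le I(U;V_s|Z)+I(F;V_s|U,Z).$$

The first term is bounded by (B.1), and the second by $H(W|S)\le h$. $\square$

## C Proof of Lemma 4

We use Marton's inequality ([11]; see also [16, Section 4.3]). Let $Q$ be a law on the cube and $\iota=\mathrm{KL}(Q\|P)$. For either assignment of the laws $P,Q$ to $u,u'$, there is a coupling with

$$\mathbb E\sum_j\Pr\{u_j\ne u_j'\mid u\}^2\le2\iota.$$

A differentiable convex function $f$ satisfies $f(u)-f(u')\le2\sum_j|\partial_jf(u)|\mathbb 1\{u_j\ne u'_j\}$ on the cube. By Cauchy–Schwarz,

$$|\mathbb E_Qf-\mathbb E_Pf|\le\sqrt{8\iota\max\{\mathbb E_Q|\nabla f|^2,\ \mathbb E_P|\nabla f|^2\}}.\tag{C.1}$$

(a) Fix $Z$. For $u\in\mathbb R^n$ and $v\in[-1,1]^n$, define

$$\psi_v(u)=\frac1{\sqrt s}\log\int\exp\big(\sqrt s\langle u,w-v\rangle-3s|w-v|_1\big)\,\pi(dw).$$

The function $\langle u,v\rangle+\psi_v(u)$ is $3\sqrt s$-Lipschitz in $v$ for the $\ell_1$ norm. So is its average under $P$, which is $\mathbb E_P\psi_v$. We can therefore write

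$$\langle u,v\rangle=A(u,v)-\big(\psi_v(u)-\mathbb E_P\psi_v\big),\tag{C.2}$$

where $A$ is $6\sqrt s$-Lipschitz in $v$. Comparing each $G_i$ with $F$ gives

$$|\mathbb EA(U,G_1)-\mathbb EA(U,G_2)|\le12\sqrt s\,\Delta.\tag{C.3}$$

It remains to control the fluctuation of the convex function $\psi_v$. Fix $v$ and put $\chi_v=\phi_v(3s)-\phi_v(s)$. Let $\gamma_u$ be the probability measure obtained by normalizing the measure integrated in the definition of $\psi_v(u)$. Set $\delta(u)=\int|w-v|_1\,\gamma_u(dw)$. Since $|w-v|^2\le2|w-v|_1$,

$$|\nabla\psi_v(u)|^2=\Big|\int(w-v)\,\gamma_u(dw)\Big|^2\le2\delta(u).$$

Jensen's inequality under $\gamma_u$ gives

$$s\,\delta(u)\le\log\Xi(u)-\sqrt s\,\psi_v(u),\qquad\Xi(u)=\int e^{\sqrt s\langle u,w-v\rangle-2s|w-v|_1}\,\pi(dw).\tag{C.4}$$

We bound the two terms on the right under $Q$. First, $\mathbb E_P\Xi\le e^{-\phi_v(s)}$, so (DV) gives

$$\mathbb E_Q\log\Xi\le\iota-\phi_v(s).$$

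Second, (C.4) at $u=0$ gives $s\delta(0)\le\phi_v(3s)-\phi_v(2s)\le\chi_v$. By convexity at $0$ and (DV),

$$-\sqrt s\,\mathbb E_Q\psi_v\le\phi_v(3s)-\sqrt s\,\mathbb E_Q\langle u,\nabla\psi_v(0)\rangle\le\phi_v(3s)+\iota+\chi_v.$$

Together, these give $s\,\mathbb E_Q\delta\le2(\iota+\chi_v)$. The same estimate holds under $P$, with $\iota=0$. By (C.1),

$$|\mathbb E_Q\psi_v-\mathbb E_P\psi_v|\le\sqrt{32\,\iota(\iota+\chi_v)/s}.$$

Now take $v=G_i$, let $Q$ be the law of $U$ given $(G_i,Z)$, and average. We have $\mathbb E\iota\le r$. Since $\phi_v(s)$ is $s$-Lipschitz in $v$, we also have

$$\mathbb E\chi_{G_i}\le\varphi(3s)-\varphi(s)+4s\Delta.$$

By Cauchy–Schwarz, the expectation of the last term in (C.2) has absolute value at most

$$\sqrt{\frac{32r}s\big(r+4s\Delta+\varphi(3s)-\varphi(s)\big)}.$$

Combining this with $r\le s\Delta$ and (C.3) proves (a).

(b) Let $F'$ be a conditionally independent copy of $F$ given $(G_1,Z)$. Its law given $Z$ is $\pi$, and $\mathbb E|F-F'|_1\le2\Delta$. Apply (DV) to the law of $F'$ given $(F,Z)$, with reference law $\pi$. This gives

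$$\varphi(s)\le I(F;F'|Z)+2s\Delta.$$

Finally, data processing and the chain rule give

$$I(F;F'|Z)\le I(F;G_1|Z)\le I(U;G_1|Z)+H(W|U,Z)\le r+h.\qquad\square$$

## D Proof of Theorem 5

Fix $a\le b$. Put $F_k=F(\tilde W_k)$ and

$$e_k=\frac1{\sqrt n}\big|\mathbb E\langle U,F_k\rangle-\mathbb E\langle U,F_{k-1}\rangle\big|.$$

By (2), $\mathbb E|F-F_k|^2\le2n4^{-k}$. For losses in $\{0,1\}$, also $\mathbb E|F-F_k|_1\le n4^{-k}$. Apply Lemma 1 to $F_a$ and these distortion bounds to $F-F_b$. This gives

$$\sqrt n\,|\mathrm{gen}|\le\sqrt{2R_a}+\sum_{a<k\le b}e_k+2^{-qb}\sqrt{2n}.\tag{D.1}$$

It remains to bound the sum.

### D.1 Bounded losses

Apply Lemma 3 to $F_{k-1},F_k$, with $r=R_k$ and $\Delta=\Delta_k=8n4^{-k}$. For every $t\ge R_k$,

$$e_k\lesssim2^{-k}\big(\sqrt t+\sqrt{\kappa(t/\Delta_k)}\big).\tag{D.2}$$

If $h\le4R_k$, part (b) of that lemma provides $t\in[R_k,2R_k]$ with $\kappa(t/\Delta_k)\le12R_k/\log2$. In this case $e_k\lesssim2^{-k}\sqrt{R_k}$.

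Let $\mathcal A$ be the set of remaining indices in $(a,b]$, and assume it is nonempty. For $k\in\mathcal A$, put

$$L_k=\log\frac h{R_k}>1,\qquad\mathcal J_k=\Big[\frac{R_k}{\Delta_k},\frac{\sqrt{hR_k}}{\Delta_k}\Big],\qquad h_k=\int_{\mathcal J_k}\kappa(s)\frac{ds}s.$$

The window $\mathcal J_k$ has logarithmic length $L_k/2$, so it contains a point where $\kappa\le2h_k/L_k$. At that point, (D.2) gives

$$e_k\lesssim\frac{2^{-k}}{\sqrt{L_k}}\big(hL_ke^{-L_k/2}+h_k\big)^{1/2}.$$

We now show that the windows share a single budget of order $h$. Group the indices by the value of $\lfloor\log_2L_k\rfloor$. Each group consists of consecutive integers, because $L_k$ is nonincreasing. Let $k^*$ be the first index in the group of $k$, and put $\omega_k=2^{k^*-k}$. By Cauchy–Schwarz,

$$\sum_{\mathcal A}e_k\lesssim\Big(\sum_{\mathcal A}\frac{4^{-k}}{\omega_kL_k}\Big)^{1/2}\Big(\sum_{\mathcal A}\omega_k\big(hL_ke^{-L_k/2}+h_k\big)\Big)^{1/2}.\tag{D.3}$$

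Each group contributes at most $4\cdot4^{-k^*}/L_{k^*}$ to the first sum. The weights in a group sum to at most $2$, so

$$\sum_{\mathcal A}\omega_kL_ke^{-L_k/2}\le\sum_{i\ge0}2^{i+2}e^{-2^{i-1}}\lesssim1.$$

If $L_{k'}<L_k/2$, then $R_{k'}>\sqrt{hR_k}$ and $\Delta_{k'}<\Delta_k$. The two windows are then disjoint. Thus any point lies in windows from at most two groups, and $\sum_k\omega_k\mathbb 1_{\mathcal J_k}\le4$.

All windows lie below $h/\Delta_{\bar k}$, where $\bar k=\max\mathcal A$. Lemma 3(b) at level $\bar k$ gives

$$\sum_{\mathcal A}\omega_kh_k\le4(2R_{\bar k}+3h)\le16h.$$

Since $L_k\asymp\log(e+h/R_k)$ on $\mathcal A$, (D.3) yields $\sum_{\mathcal A}e_k\lesssim T_1(\mathcal A)$. Substitution in (D.1) proves the first claim.

### D.2 Losses in $\{0,1\}$

Apply Lemma 4 with $r=R_k$ and $\Delta=\Delta_k=4n4^{-k}$. Write $\chi(s)=\varphi(3s)-\varphi(s)$. For every $t\ge R_k$,

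$$e_k\lesssim2^{-k}\Big(\sqrt t+\sqrt{R_k\,\chi(t/\Delta_k)/t}\Big).\tag{D.4}$$

If $h\le R_k$, take $t=R_k$. Lemma 4(b) gives $\chi(t/\Delta_k)\le8R_k$, so $e_k\lesssim2^{-k}\sqrt{R_k}$.

The remaining indices form a set $\mathcal A$ of consecutive integers, which we assume is nonempty. For $k\in\mathcal A$, put

$$x_k=(16^{-k}hR_k)^{1/3},\qquad p_k=\frac{x_k}{\sum_{\mathcal A}x_j},\qquad t_k=\max\{R_k,\sqrt{R_khp_k}\},\qquad s_k=\frac{t_k}{\Delta_k}.$$

Then $t_k\le h$. Also $p_{k+1}\ge16^{-1/3}p_k$, so $s_{k+1}\ge4^{2/3}s_k$ and $s_{k+2}>3s_k$. The intervals $[s_k,3s_k]$ with indices of the same parity are therefore disjoint. With $\bar k=\max\mathcal A$, Lemma 4(b) gives

$$\sum_{\mathcal A}\chi(s_k)\le2\varphi(3s_{\bar k})\le16h.$$

Substitute $t_k$ in (D.4), using $2^{-k}(hR_k)^{1/4}=p_k^{3/4}T_2(\mathcal A)$. This gives

$$e_k\lesssim2^{-k}\sqrt{R_k}+T_2(\mathcal A)\Big(p_k+\sqrt{p_k\,\chi(s_k)/h}\Big).$$

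By Cauchy–Schwarz, the terms in parentheses sum to at most $5$. Substitution in (D.1) proves the second claim. $\square$

## E Proof of Theorem 6

We use the problem of Appendix A and assemble a learner from components with independent random seeds.

### E.1 Components

A component has a level $k$ and integer parameters $m,K\ge1$. It also has a *blank version*, which does not depend on the data. Its *size* is $\rho=2^{-qk}K/17$.

**Case $q=1$.** Divide $[0,1]$ into $m$ equal cells. On cell $C$, the component equals $2^{-k}(N_C+M_C/2)/17$, with independent $N_C$ of law (A.3). The blank version omits $M_C/2$. Both versions are bounded in absolute value by $\rho$. The seed has entropy at most $m\log K$.

**Case $q=2$.** Reserve an interval of length $\rho$ and divide it into $m$ equal cells. On each cell, use randomized response: independently output $M_C$ with probability $1/K$, and otherwise output a uniform sign $N_C$. The blank version outputs $N_C$. The seed has entropy at most $m\log4$. When $K=1$, set $N_C=1$, so that no randomness is used.

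In both cases, the information estimate of Appendix A charges a component at most $m$ if $K=1$, and at most $10m/K^2$ in general. For randomized response, this holds because the left side of (A.2) equals $1/K^2$. By (A.1), the contribution of the component to $\sqrt n\,\mathrm{gen}$ is at least a constant times

$$\min\Big\{2^{-qk}\sqrt n,\ \ 2^{-k}\sqrt{m/K^{q-1}}\Big\}.\tag{E.1}$$

Take finitely many components, at distinct levels, with total size at most $1$. For $q=1$, let the predictor $f$ be their sum. For $q=2$, place them on disjoint intervals and set $f=1$ elsewhere. Their contributions to the gap add.

Let $f_k$ be obtained by blanking all components of level greater than $k$. For $q=1$, we have $\|f-f_k\|_\infty\le2^{-k}$. For $q=2$, blanking level $j$ changes the prediction at a given super sample point with probability at most $4^{-j}/17$. Thus $\mathbb E\,d(f,f_k)^2\le4^{-k}$.

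The blank components are independent of the data and of the retained components. Hence $I^z(f_k;U)$ is at most the total information charge of the levels up to $k$, for every $z$.

Finally, let a hypothesis consist of a predictor and a tag that does not affect the loss. The learner outputs $f$ tagged with the seeds and majority signs. Let $\tilde W_k$ be $f_k$ with an empty tag. This is a deterministic function of $W$, and $H(W|S)$ is at most the total seed entropy.

### E.2 Choice of levels

Write $\Gamma=\Gamma_q(R,h)>0$. If $\sqrt{R_0}>\Gamma/4$, use a single component with $k=0$, $K=1$ and $m=\lfloor R_0/2\rfloor$. Since $R_0\le n$, (E.1) proves the theorem in this case.

Otherwise, let $b\ge0$ be the least integer with $2^{-qb}\sqrt n\le\Gamma/4$. We must have $\sqrt{R_b}>\Gamma/4$, since otherwise the choice $a=b$ in (3) would give $\Gamma\le\Gamma/2$. Let $a<b$ be the last index with $\sqrt{R_a}\le\Gamma/4$. Then

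$$\sqrt{R_k}>\Gamma/4,\qquad2^{-qk}\sqrt n>\Gamma/16\qquad(a<k\le b).\tag{E.2}$$

For this pair $(a,b)$, the two middle terms of (3) sum to at least $\Gamma/2$.

Select $\mathcal K\subset(a,b]$ greedily. Start with $a+1$, and repeatedly take the next index at which $R$ is at least twice its value at the last selected index. Between selected indices, $R_k$ and $\Lambda_k=\log(e+h/R_k)$ change by at most a factor of $2$. The remaining factors in the summands of (3) decay geometrically. Hence

$$\sum_{\mathcal K}2^{-k}\sqrt{R_k}+T\gtrsim\Gamma,\qquad\text{where }T=T_q(\mathcal K).\tag{E.3}$$

### E.3 Choice of parameters

Let $x_k$ be the $k$th summand in the definition of $T_q$. For $k\in\mathcal K$, put

$$p_k=\frac{x_k}{\sum_{\mathcal K}x_j},\qquad g_k=p_k\min(T,\Gamma),\qquad\zeta_k=\frac{2^kg_k}{\sqrt{R_k}}.$$

If $h=0$, set all three to zero. Use one component at each level $k\in\mathcal K$:

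- If $\zeta_k<4$, take $K=1$ and $m=\lfloor R_k/2\rfloor$.
- If $\zeta_k\ge4$, take $K=\lfloor\zeta_k^q\rfloor$ and $m=\lfloor R_kK^2/20\rfloor$.

In both cases $m\ge1$, because $R_k\ge2$. Four properties remain to be checked.

*Size.* By (E.2),

$$2^{-qk}K\le2^{-qk}+(g_k/\sqrt{R_k})^q\le2^{-qk}+(4p_k)^q.$$

These numbers sum to at most $17$, so the total size is at most $1$.

*Information.* Level $j$ is charged at most $R_j/2$. Since $R$ at least doubles along $\mathcal K$, the levels up to $k$ are charged at most $R_k$ in total.

*Randomness.* Only levels with $\zeta_k\ge4$ use randomness. For $q=1$,

$$R_kK^2\le4^kp_k^2T^2=4^kp_kx_k=p_kh/\Lambda_k.$$

Thus $m\le p_kh/\Lambda_k$ and $\log K\le\Lambda_k$. For $q=2$,

$$R_kK^2\le16^kp_k^4T^4/R_k=16^kp_kx_k^3/R_k=p_kh,$$

so $m\le p_kh/20$. In either case the seed has entropy at most $p_kh$, and the total is at most $h$.

*Gap.* If $\zeta_k<4$, then $m\asymp R_k$. Otherwise $m/K^{q-1}\asymp R_k\zeta_k^2$. By (E.1) and (E.2), level $k$ contributes at least a constant times $\min\{\Gamma,\ 2^{-k}\sqrt{R_k}+g_k\}$. Summing and applying (E.3),

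$$\sqrt n\,\mathrm{gen}\gtrsim\min\Big\{\Gamma,\ \sum_{\mathcal K}2^{-k}\sqrt{R_k}+\min(T,\Gamma)\Big\}\gtrsim\Gamma.\qquad\square$$

## F Proof of Corollary 7

(a) Take $a=0$ and $b\to\infty$ in (3). Bound the $\ell_2$ and $\ell_{4/3}$ norms defining $T_1,T_2$ by $\ell_1$ norms. The logarithmic mean of $r$ and $r+h$ is at least both $r$ and $h/\log(e+h/r)$. Their geometric mean is at least both $r$ and $\sqrt{rh}$.

(b) **Row 1.** The upper bound is (D.1) with $a=b$, which makes no assumption on randomness. For the lower bound, fix $k_0$ with $2^{-qk_0}\sqrt n\le1$, and let $\Gamma_\infty=\inf_k\{\sqrt{R_k}+2^{-qk}\sqrt n\}$. Consider the expression in (3).

- If $a=b$, it is at least $\Gamma_\infty$.
- If $a\ge k_0$, it is at least $\sqrt{R_{k_0}}\ge\Gamma_\infty/2$.
- If $a<k_0$ and $b>a$, it tends to infinity with $h$, uniformly in $a,b$.

Theorem 6 with sufficiently large $h$ gives the claim.

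**Rows 2 and 3, upper bounds.** Put $J=nB^2$, $y=h/J$ and $\Lambda=\log(e+y)$. The assumption implies $R_k\le4^kJ$. Taking $a=b$ with $2^a\asymp(n/J)^{1/(2q+2)}$ gives the upper bounds of row 3. For the bounds involving $h$, let $b\to\infty$.

For $q=1$, choose $2^a\le\max\{1,(y/\Lambda)^{1/4}\}<2^{a+1}$. Then $\log(e+4^{-a}y)\ge\Lambda/2$, and for $i\ge0$,

$$\log(e+4^{-a-i}y)\ge\frac{\Lambda}{2(1+i\log4)}.$$

Hence $T_1\lesssim2^{-a}\sqrt{h/\Lambda}$, which gives $\Gamma_1\lesssim\sqrt J\,(1+(y/\Lambda)^{1/4})$.

For $q=2$, we have $T_2\lesssim2^{-a/2}(hJ)^{1/4}$. Choosing $2^a\asymp\max\{1,y^{1/6}\}$ gives $\Gamma_2\lesssim\sqrt J\,(1+y^{1/6})$. In each case, taking the better of this estimate and row 3 proves the upper bound of row 2.

**Rows 2 and 3, lower bounds.** Let

$$\theta=\big(\min\{n,h/\Lambda\}/J\big)^{1/4}\quad(q=1),\qquad\theta=(\bar h/J)^{1/6}\quad(q=2).$$

Choose $c\ge0$ with $2^c\le\max(1,\theta)<2^{c+1}$. Set $R_k=2$ for $k<c$ and $R_k=4^cJ/16$ for $k\ge c$. Since $32\le J\le n$, this profile satisfies the assumptions of Theorem 6, and

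$$\sum_k2^{-k}\sqrt{R_k}\le2\sqrt2+\sqrt J/2\le\sqrt J.$$

Every pair in (3) satisfies $a\ge c$, $b<c$, or $a<c\le b$. In the first two cases, its value is at least $2^c\sqrt J/4$ or $2^{-qc}\sqrt n$, respectively. In the third, its value is at least a constant times

$$\sqrt J+2^{-c}\sqrt{h/\Lambda}\quad(q=1),\qquad\sqrt J+2^{-c/2}(hJ)^{1/4}\quad(q=2).$$

By the choice of $c$, each of these quantities is $\gtrsim2^c\sqrt J$. Theorem 6 gives row 2, and taking $h$ large gives row 3.

**Row 4.** It suffices to prove the upper bound for $q=1$ and the lower bound for $q=2$. Put $y=\bar h/\nu$.

For the upper bound, choose $2^a\asymp\sqrt{1+y}$. Take $b=a$ if $h\ge n$, and let $b\to\infty$ otherwise. The first term of (3) is $O(\sqrt{\nu\log(e+y)})$, and the others are $O(\sqrt\nu)$.

For the lower bound, keep the first term of (3). Keep also the last term if $b=a$, or the first summand of $T_2$ if $b>a$. This gives

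$$\Gamma_2\gtrsim\sqrt\nu\,\inf_{a\ge0}\big\{\sqrt{a+2}+4^{-a}y^{1/4}\big\}\gtrsim\sqrt{\nu\log(e+y)},$$

where the last step follows by separating the cases $4^a\ge y^{1/8}$ and $4^a<y^{1/8}$. Theorem 6 completes the proof. $\square$
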